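# The Optimal Approximation Ratio for Recommendation Sets and Choice Queries under Logistic Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

When a user chooses without error, a greedy algorithm finds $k$ options that are within a constant factor of optimal, both as a recommendation set and as a choice query. For logistic (mixed multinomial logit) responses, the known guarantees carry an additive error that can exceed the whole value of the problem. We ask what multiplicative guarantee is possible in this model, and determine it asymptotically. Let $\rho_k$ solve $\rho^\rho=k$, so that $\rho_k\sim\ln k/\ln\ln k$. We give a polynomial-time algorithm whose output is within a factor $\rho_k+4$ of optimal in both roles, at every noise level. Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves $(1-\varepsilon)\rho_k$ in either role. Every constant ratio is NP-hard, yet with $n$ options, ratio $O(s)$ is attainable in time $n^{O(k^{1/s})}$, which is optimal up to the constant multiplying $s$. Finally, it is NP-hard to decide whether any logistic query has positive value of information.

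## 1 Introduction

A recommender that is unsure of a user's utility function can show her $k$ options for two reasons. It may want the option she picks to be good, which is measured by the *expected utility of selection* (EUS) [14, 17]. Or it may want to learn from her pick and recommend afterwards, which is measured by *expected posterior utility* (EPU). Viappiani and Boutilier [17] proved that the two optimal values coincide for noiseless responses. In that case EUS is submodular, so greedy selection attains a $1-1/e$ fraction of the optimum [13]. This is best possible, since maximum coverage is a special case [7].

Much less is known for logistic responses, the standard model of discrete choice. Here EUS is neither monotone nor submodular. The guarantee in [17] comes from optimizing the noiseless objective and subtracting a term of order $(\ln k)/\gamma$, where $\gamma$ is the user's precision. Later guarantees for query optimization [16] and preferential Bayesian optimization [3] have the same additive form. They say nothing when the noise is comparable to the utilities, and experiments show that noise-aware and noise-free criteria can behave quite differently [18]. We know of no multiplicative guarantee in this literature beyond the trivial factor $k$.

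Work on assortment optimization does not settle the matter. Under the mixed logit model, revenue is hard to approximate within a polynomial factor [4], while with equal prices the threshold is $1-1/e$ [6]. There the reward for an option is a fixed price. Here it is the same utility that drives the user's choice.

This link between reward and choice determines the answer. An option of utility $\ln k$ stands out among $k-1$ options of utility zero. A crowd of mildly attractive options can make it $\rho$ times less likely to be chosen, but the crowd must then be worth about $\ln\rho$ itself. The two effects balance when $(\ln k)/\rho=\ln\rho$, that is, when $\rho^\rho=k$. We show that efficient algorithms can limit the loss to this factor, and that avoiding such crowds is computationally hard.

We first relate EUS and EPU multiplicatively. We then give three algorithms, and finally prove the matching lower bounds.

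## 2 Background: Recommendation and Elicitation with Logistic Responses

There is a set $\mathbf X$ of $n$ options. The belief is a distribution over $l$ utility functions $w$, which we call *users*. An instance lists their probabilities and the utilities $u(x;w)\ge0$. Nonnegativity is also needed for the noiseless greedy guarantee. Any such table is a linear utility model in sufficiently many dimensions.

A *slate* is a tuple $S=(x_1,\dots,x_k)\in\mathbf X^k$, where $k\ge2$ is given in unary. As in [17, Thm. 2], options may repeat.¹ Write $u_i=u(x_i;w)$. User $w$ picks position $i$ with probability proportional to $e^{\gamma u_i}$. Rescaling utilities does not change ratios, so we set $\gamma=1$ and define

$$p_i=\frac{e^{u_i}}{\sum_j e^{u_j}},\qquad B(S;w)=\sum_i p_iu_i,\qquad M(S;w)=\ln\Big(\frac1k\sum_i e^{u_i}\Big).$$

The quantity $M$ is the normalized log-sum of choice theory. In reinforcement learning, $B$ and $M$ are known as the Boltzmann and mellowmax operators [2].

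**Definition 1** *For a slate $S$, let*

$$EUS(S)=\mathbb E_w\,B(S;w),\qquad EPU(S)=\max_{(y_1,\dots,y_k)\in\mathbf X^k}\ \mathbb E_w\sum_i p_i\,u(y_i;w).$$

*The expected value of information is $EVOI(S)=EPU(S)-\max_x\mathbb E_w\,u(x;w)$.*

Here $y_i$ is the option recommended after response $i$. Taking $y_i=x_i$ gives $EPU(S)\ge EUS(S)$. We write $M(S)=\mathbb E_wM(S;w)$, and a star denotes the maximum over slates. An algorithm has *ratio* $s$ for an objective if it always attains at least $1/s$ of the maximum.² Throughout,

$$\eta=1-(1-1/k)^k>1-1/e,\qquad \rho_k^{\rho_k}=k,\quad\rho_k>1.$$

Thus $\rho_4=2$, $\rho_{27}=3$ and $\rho_{256}=4$.

Ignoring the noise can cost a factor of order $k$. Take $k$ equally likely users. For each, include a niche option worth 1 to her and 0 to the others, and add one option worth $1/2$ to everybody. The noiseless optimum consists of the niche options, and its logistic EUS is $e/(e+k-1)$. Repeating the common option gives $1/2$.

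## 3 A Multiplicative Connection between EUS and EPU

We begin with two elementary facts. For a level $L>0$, let $\bar u=\min(u,L)$. For a fixed user, call positive weights $z(x)$ *admissible* if $z(x)=e^{u(x;w)}$ when $u(x;w)\le L$, and $z(x)\le e^{u(x;w)}$ otherwise. Write $z_i=z(x_i)$.

**Lemma 1** *For every slate and user:*

*(a) $0\le M\le B\le\max_iu_i\le M+\ln k$.*

*(b) For admissible weights, $B\ge\sum_ip_i\bar u_i\ge\sum_i\bar u_iz_i\big/\sum_iz_i$.*

**Proof**: We have $u_i=M+\ln(kp_i)$. Hence $B-M=\sum_ip_i\ln(kp_i)$, which is a relative entropy and so is nonnegative. The rest of (a) is immediate.

For (b), write

$$\sum_ip_i\bar u_i=L-\frac{\sum_i(L-\bar u_i)e^{u_i}}{\sum_ie^{u_i}}.$$

Replacing $e^{u_i}$ by $z_i$ preserves the numerator and does not increase the denominator. ∎

**Lemma 2** $EPU(S)\le M^*+EUS(S)-M(S)$.

**Proof**: Let $Y=(y_1,\dots,y_k)$ attain $EPU(S)$. For each user, Jensen's inequality gives

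$$\sum_ip_i\ln\frac{e^{u(y_i;w)}}{kp_i}\le M(Y;w).$$

Therefore $\sum_ip_iu(y_i;w)\le M(Y;w)+B(S;w)-M(S;w)$. Take expectations. ∎

It follows that an optimal recommendation set has at least half the EPU of an optimal query, at every noise level.

**Theorem 1** *$EUS^*\le EPU^*\le2\,EUS^*$. No constant smaller than 2 works for all $k$.*

**Proof**: The upper bound follows from Lemma 2, since $M^*\le EUS^*$ and $M(S)\ge0$.

For tightness, take $k$ equally likely users, with $k$ large, and put $t=\ln\ln k$. Option $x_i$ is worth $\ln k+t$ to user $i$ and 0 to the others. Option $y_i$ is worth $2\ln k-t$ to user $i$ and $\ln k$ to the others. Given the query $(x_1,\dots,x_k)$, user $i$ picks $x_i$ with probability at least $1-e^{-t}$. Recommending $y_i$ after that response gives $EPU^*\ge(2-o(1))\ln k$.

Now suppose a slate contains $n_i$ copies of $y_i$. If $\sum_jn_j>0$, user $i$ picks $y_i$ with probability at most $ke^{-t}n_i/\sum_jn_j$, which averages to $e^{-t}$. Every other pick is worth at most $\ln k+t$. So $EUS^*\le\ln k+t+2$. ∎

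## 4 Set Optimization Strategies

**Greedy Optimization** The log-sum is submodular, but it can underestimate $B$ by a factor of order $\ln k$, as the utilities $(\ln k,0,\dots,0)$ show. A different average does better. Let $\mathcal W$ be the Lambert function, the inverse of $t\mapsto te^t$ on $[0,\infty)$.

**Definition 2** *The* Lambert mean *of a slate is*

$$\Lambda(S;w)=\mathcal W\Big(\frac1k\sum_iu_ie^{u_i}\Big),\qquad\Lambda(S)=\mathbb E_w\Lambda(S;w).$$

*For a partial slate we keep the factor $1/k$.*

**Lemma 3** *For every full slate and every user, $M\le\Lambda\le B\le\rho_k\Lambda$.*

**Proof**: By definition, $\Lambda e^\Lambda=Be^M$. This lies between $Me^M$ and $Be^B$, which gives the first two inequalities.

If $\Lambda=0$ then $B=0$. Otherwise put $r=B/\Lambda\ge1$. From $\Lambda e^\Lambda\ge B$ we get $e^\Lambda\ge r$. From $Be^B\le\max_iu_ie^{u_i}\le k\Lambda e^\Lambda$ we get $re^{(r-1)\Lambda}\le k$. Together these give $r^r\le k$. ∎

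Let $S_g$ be built in $k$ steps, each adding the option that most increases $\Lambda$. This takes $O(nkl)$ operations.

**Theorem 2** *The slate $S_g$ satisfies*

$$EUS(S_g)\ \ge\ \eta\,\max\Big\{M^*,\ \frac{EUS^*}{\rho_k},\ \frac{EPU^*}{\rho_k+1}\Big\}.$$

**Proof**: The function $\mathcal W$ is increasing and concave, with $\mathcal W(0)=0$. So $\Lambda$ is a normalized monotone submodular function on a ground set holding $k$ copies of each option. By [13], $\Lambda(S_g)\ge\eta\Lambda^*$. Lemma 3 gives $EUS(S_g)\ge\Lambda(S_g)$, $M^*\le\Lambda^*$ and $EUS^*\le\rho_k\Lambda^*$. Lemma 2 then gives $EPU^*\le(\rho_k+1)\Lambda^*$. ∎

**Linear Programming** To remove the factor $\eta$, we optimize over distributions $\mu$ on $\mathbf X$ and draw $x_1,\dots,x_k$ independently from $\mu$.

The draws can be derandomized. Call a function of the slate *pairwise* if it is a sum of terms that each depend on at most two positions. Its conditional expectations are computable in polynomial time. By fixing one position at a time, we can therefore find a slate on which it is at least its mean.

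**Lemma 4** *Fix a user, a level $L$, and admissible weights with $z\le kd_1$ and $\mathbb E_\mu z\le d_2$. Then $B(\cdot\,;w)$ is bounded below by an explicit pairwise function whose mean is at least $\mathbb E_\mu[\bar uz]/(d_1+d_2)$.*

**Proof**: Put $Z=\sum_iz_i$ and $Z_0=k(d_1+d_2)$. By Lemma 1(b) and convexity of $1/Z$,

$$B\ge\sum_i\bar u_iz_i\Big(\frac2{Z_0}-\frac Z{Z_0^2}\Big).$$

The right side is pairwise. Given $x_i$, the expectation of $Z$ is at most $Z_0$, so the bracket has conditional expectation at least $1/Z_0$. ∎

**Theorem 3** *A deterministic polynomial-time algorithm finds a slate $S$ with*

$$EUS(S)\ge\frac{EPU^*}{\rho_k+4}.$$

*In particular, it has ratio $\rho_k+4$ for both EUS and EPU.*

**Proof**: Write $\rho=\rho_k$. Take $L=\ln k=\rho\ln\rho$ and $z=e^{\bar u}\in[1,k]$. Solve the linear program

$$P^*=\max_\mu\ \mathbb E_w\min\{L,\ \mathbb E_\mu[\bar uz]\}.$$

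For every slate and user we have $B-M\le\min\{L,\frac1k\sum_i\bar u_iz_i\}$. Indeed, $B-M\le L$ by Lemma 1. If some $u_i\ge L$, the average is at least $L$. Otherwise the average equals $Be^M\ge B$. Taking $\mu$ to be the empirical distribution of an optimal query, Lemma 2 gives

$$EPU^*\le M^*+P^*.\tag{1}$$

Now let $\mu$ attain $P^*$. Fix a user and put $A=\mathbb E_\mu z$. If $A\le\rho+1$, Lemma 4 supplies a pairwise lower bound on $B$ with mean at least $\mathbb E_\mu[\bar uz]/(\rho+2)$.

If $A>\rho+1$, let

$$Y=\sum_i\frac{\rho\,(z_i-1)}{k(A-1)}.$$

The summands are independent and lie in $[0,1]$, so $\mathbb EY=\rho$ and $\mathbb EY^2\le\rho(\rho+1)$. The function $g(y)=\ln(1+y)/y=\int_0^1(1+ty)^{-1}dt$ is convex and decreasing. Hence

$$B\ge M\ge\ln(1+Y)\ge Y\big[g(\rho+1)+g'(\rho+1)(Y-\rho-1)\big].$$

The last expression is pairwise, and its mean is at least $\rho\,g(\rho+1)\ge L/(\rho+1)$.

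Averaging these lower bounds over users and fixing the positions, we obtain a slate with EUS at least $P^*/(\rho+2)$. Let $S$ be the better of this slate and $S_g$. By (1) and Theorem 2, $EPU^*\le(1/\eta+\rho+2)\,EUS(S)$. ∎

**Partial Enumeration** Exact optimization examines $n^k$ slates. A constant ratio needs far fewer, because a small sample from the optimal slate reveals roughly how large a crowd each user faces. Enumerating small samples from an unknown optimum is an idea familiar from [9].

**Theorem 4** *For every $s\ge1$, a slate $S$ with $EUS(S)\ge EPU^*/(82s)$ can be found deterministically in time $n^{O(k^{1/s})}$ times a polynomial in the input size.*

**Proof**: Let $Q=k^{1/(2s)}$, $L=\ln Q$ and $j=\lceil48QL\rceil=O(k^{1/s})$. For each $G\in\mathbf X^j$ and each user, let $d\in[1,Q]$ be the average of $e^{\bar u}$ over $G$. Put $D=\mathbb E_\mu e^{\bar u}$ and

$$F_G(\mu;w)=\min\Big\{L,\ \mathbb E_\mu\big[\bar u\min(e^u/d,\,k)\big]\Big\}-L\,(D/d-2)_+ .$$

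For each $G$ we maximize $\mathbb E_wF_G(\mu;w)$ over $\mu$, which is a linear program, and round the solution. We return the best of the resulting slates and $S_g$.

*Rounding loses a factor of at most 5.* For users with $F_G\le0$, use the bound $B\ge0$. For the others, $D<3d$. Set $z=e^u$ where $u\le L$, and $z=\xi\min(e^u,kd)$ elsewhere. Here $\xi\in(0,1]$ is the largest value for which $\mathbb E_\mu[z\mathbf 1_{u>L}]\le d$. These weights are admissible, with $z\le kd$ and $\mathbb E_\mu z\le4d$.

If $\xi=1$, then $\mathbb E_\mu[\bar uz]/d$ equals the second argument of the minimum in $F_G$. If $\xi<1$, it is at least $L$. In both cases it is at least $F_G$. Lemma 4 therefore yields a slate with EUS at least $\mathbb E_wF_G/5$.

*Some $G$ is good.* Fix an optimal query, let $\mu$ be its empirical distribution, and write $\bar B=\sum_ip_i\bar u_i$. Since $u_i\le M+\ln k=M+2sL$, we have $u_i\le M+2s\bar u_i$ for every $i$. By Lemma 2,

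$$EPU^*\le M^*+2s\,\mathbb E_w\bar B.\tag{2}$$

Draw $G$ from $\mu^j$ and fix a user. Then $d$ has mean $D$ and variance at most $QD/j$. With probability at least $1/2$ we have $d\le2D\le2e^M$. On that event $\min(e^{u_i}/d,k)\ge kp_i/2$, so the first term of $F_G$ is at least $\bar B/2$. Its expectation is thus at least $\bar B/4$.

The subtracted term vanishes if $D\le2$. If $D>2$, Chebyshev's inequality bounds its expectation by

$$LD\,\Pr(d<D/2)\le4LQ/j\le1/12.$$

In this case $\bar B\ge\ln D>2/3$, by Lemma 1(b) with $z=e^{\bar u}$ and Lemma 1(a) applied to $\bar u$. So the expected subtracted term is at most $\bar B/8$.

Hence some $G$ has $\mathbb E_wF_G(\mu;w)\ge\mathbb E_w\bar B/8$, and the returned slate has $EUS(S)\ge\mathbb E_w\bar B/40$. By (2) and Theorem 2, $EPU^*\le(1/\eta+80s)\,EUS(S)$. ∎

## 5 Limits of Set Optimization

**The Reduction** A *constraint system* $\Gamma$ consists of a graph $(V,E)$, an alphabet $\Sigma$, and a nonempty set of allowed label pairs for each edge. The graph has $m$ edges, possibly parallel, and no loops or isolated vertices. The *value* of $\Gamma$ is the largest fraction of edges satisfied by a labeling $V\to\Sigma$. A *literal* is a pair $(v,\alpha)\in V\times\Sigma$.

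We build an instance in which each user has a small class of excellent options. A slate can serve many users only by involving many literals, unless it comes from a good labeling. A slate with many literals presents almost every user with a distracting crowd.

**Lemma 5** *Let $r\ge4$ be an integer, let $a=\lceil\ln(32r^4m2^r)\rceil$, and let $U\ge ra$ be an integer. From $\Gamma$ one can construct an instance with utilities in $\{0,a,U\}$ and $e^U/(2r)\le k\le e^U/r$, in time polynomial in $k$ and $(rm|\Sigma|)^r$, such that:*

*(i) if $\Gamma$ has value 1, some slate of $k$ distinct options has $EUS\ge(1-2/r)U$;*

*(ii) if $\Gamma$ has value at most $(16r)^{-4}$, every slate, of any size, has $EPU\le a+4\cdot2^{-r}U$.*

**Proof**: *Options.* Let $J=\lfloor e^U/(rm^r)\rfloor\ge1$. A *class* is an element of $E^r\times\{1,\dots,J\}$, and $k=m^rJ$ is the number of classes. An option consists of a class together with an allowed pair for each of its $r$ edges. It thus contains at most $2r$ literals.

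*Users.* Let $m'$ be a power of two with $2r^2m\le m'<4r^2m$. For a literal $\ell=(v,\alpha)$, put $\pi_\ell=\deg(v)/m'$. Let $H_1,\dots,H_r$ be independent random sets of literals. Within each set, the events $\ell\in H_t$ are pairwise independent and have probabilities $\pi_\ell$.

To generate such a set, identify the literals with distinct elements of a binary field $\mathbb F$ of size at least $\max(m',|V||\Sigma|)$. Apply a uniformly random affine map, and include $\ell$ if its image lies in a fixed subset of density $\pi_\ell$. This uses $|\mathbb F|^2$ equally likely seeds per set.

A user consists of a uniformly random class and, independently, the set $H=\bigcup_tH_t$. An option is worth $U$ to her if it belongs to her class. Otherwise it is worth $a$ if it contains a literal of $H$, and 0 if it does not. There are at most $k|\Sigma|^{2r}$ options and $k|\mathbb F|^{2r}$ users.

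*Part (i).* In each class, take the option given by a satisfying labeling. This slate involves one literal per vertex, so $H$ meets it with probability at most $r\cdot2m/m'\le1/r$. When $H$ does not meet it, the user picks the option of her own class with probability $e^U/(e^U+k-1)\ge1-1/r$.

*Part (ii).* Let $\mu$ be the empirical distribution of the slate, and let $\nu(\ell)$ be the $\mu$-mass of the options containing $\ell$. We first bound the probability $\sigma$ that the user picks an option of her own class.

Choose a threshold $\tau>0$ as follows. If $\sum_{\nu(\ell)>0}\pi_\ell\le8$, let $\tau$ be the smallest positive value of $\nu$. Otherwise, by continuity, choose $\tau$ with

$$\sum_\ell\pi_\ell\min\{\nu(\ell)/\tau,\,1\}=8.\tag{3}$$

Call $\ell$ *heavy* if $\nu(\ell)\ge\tau$, and *light* otherwise. Let $h_v$ be the number of heavy literals at $v$. In both cases,

$$\sum_v\deg(v)\,h_v\le8m'<32r^2m.$$

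Call an edge *covered* if one of its allowed pairs consists of heavy literals. We count these edges by the usual list-decoding argument [10]. At most $m/4$ edges have an endpoint with $h_v>128r^2$. Label each vertex by a uniformly random heavy literal, where one exists. Every other covered edge is then satisfied with probability at least $(128r^2)^{-2}$, so there are at most $(128r^2)^2(16r)^{-4}m=m/4$ of them.

Thus at most half of the edges are covered. Call a class covered if all its $r$ edges are. At most a $2^{-r}$ fraction of the classes are covered.

Every option in an uncovered class contains a light literal. With the first choice of $\tau$ the slate has no such option, and $\sigma\le2^{-r}$. So assume (3). Since $\pi_\ell\ge1/m'$, the uncovered classes have total $\mu$-mass at most

$$\sum_{\ell\text{ light}}\nu(\ell)\le8\tau m'.\tag{4}$$

For each $t$, the sum $\sum_{\ell\in H_t}\min\{\nu(\ell)/\tau,1\}$ has mean 8 and variance at most 8. It is therefore at least 4 with probability at least $1/2$. So, except with probability $2^{-r}$, we have $\sum_{\ell\in H}\nu(\ell)\ge4\tau$. In that event the options meeting $H$ have mass at least $2\tau/r$, and each is worth at least $a$. A user of class $C$ then picks from $C$ with probability at most

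$$\frac{e^U\mu(C)}{2\tau e^a/r}.$$

Averaging over the classes and using (4),

$$\sigma\le2\cdot2^{-r}+\frac{e^U}{k}\cdot\frac{8\tau m'r}{2\tau e^a}\le2\cdot2^{-r}+\frac{32r^4m}{e^a}\le3\cdot2^{-r}.$$

Finally, let $y_i$ be the option recommended after response $i$. It is worth at most $a$ unless it lies in the user's class. Let $p_i^0(H)$ be the choice probabilities computed from the utilities $a$ and 0 alone, ignoring her class. If $x_i$ is outside her class, she picks position $i$ with probability at most $p_i^0(H)$. Her class is independent of $H$, so the recommendation lies in her class with probability at most

$$\sigma+\frac1k\sum_i\mathbb E\,p_i^0(H)=\sigma+\frac1k.$$

Since $k\ge e^a/(2r)\ge2^r$, part (ii) follows. ∎

**Hardness of Approximation** The Exponential Time Hypothesis (ETH) implies that satisfiability of 3CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [8]. We use three published results.

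- **(A)** [5] There are constants $c,\delta_0>0$ and a polynomial-time map from 3CNF formulas of size $N$ to 3CNF formulas of size $N'\le N\log^cN$ with the following property. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least a $\delta_0$ fraction of the output clauses.
- **(B)** [15] Suppose a constraint system is a *projection game*: it is bipartite, and on each edge the left label determines the allowed right label. If its value is at most $1-\delta$, its $t$-fold parallel repetition has value $e^{-\Omega(\delta^2t)}$, regardless of the alphabet. The repetition has $m^t$ edges and alphabet $\Sigma^t$, and it preserves value 1.
- **(C)** [11] For each constant $\delta>0$, satisfiability of formulas of size $N$ reduces in polynomial time to distinguishing value 1 from value at most $\delta$, in constraint systems with $N^{1+o(1)}$ edges and an alphabet of constant size.

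**Theorem 5** *The following hold for both EUS and EPU.*

*(a) Assume ETH and let $\varepsilon>0$. No polynomial-time algorithm has ratio $(1-\varepsilon)\rho_k$ for all large $k$.*

*(b) For each constant $s\ge1$, achieving ratio $s$ is NP-hard. Under ETH it cannot be done in time $n^{O(k^{1/(128s)})}$ times a polynomial in the input size.*

**Proof**: Both objectives can be evaluated at a given slate in polynomial time. An algorithm whose ratio is smaller than the gap in Lemma 5 therefore distinguishes the two cases of that lemma.

(a) We need a constraint system with very few edges. Apply (A) to a formula of size $N$, and split the variables evenly into $b=\lceil\log^{c+2}N\rceil$ blocks. Assign each clause to a set of three blocks containing its variables. This partitions the clauses into at most $b^3$ groups.

Create a right vertex for each block, labeled by assignments to that block. For a group holding a fraction $f$ of the clauses, create $\lceil fb^3\rceil$ left vertices. These are labeled by the assignments to its three blocks that satisfy the whole group. (If there are none, the formula is unsatisfiable and we stop.) Join each left vertex to its three blocks by consistency constraints.

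This projection game has at most $6b^3$ edges, and it has value 1 if the formula is satisfiable. Otherwise, under any right labeling, at least $\delta_0b^3$ left vertices belong to groups with a violated clause. Each of them has a violated edge, so the value is at most $1-\delta_0/6$.

Put $r=\lfloor\frac12\log_2N\rfloor$ and $U=2^r\le\sqrt N$. By (B), $t=O(\log r)$ repetitions reduce the value in the unsatisfiable case to at most $(16r)^{-4}$. The repeated game has

$$\ln m=O(\log^2r),\qquad\ln|\Sigma|=O(tN'/b)=O(N\log r/\log^2N).$$

Hence $a=(1+o(1))\ln U$, and $U\ge ra$ for large $N$. Lemma 5 produces an instance of size $2^{o(N)}$ with $\ln k=U-O(\log r)$. Its gap is

$$\frac{(1-2/r)U}{a+4}=(1-o(1))\frac{\ln k}{\ln\ln k}=(1-o(1))\,\rho_k.$$

A polynomial-time algorithm with ratio $(1-\varepsilon)\rho_k$ would thus decide the formula in time $2^{o(N)}$.

(b) Take $r=\lceil\log_2s\rceil+4$, apply (C) with $\delta=(16r)^{-4}$, and use Lemma 5 with $U=2^ra$. In one case the optimum is at least $U/2\ge8sa$, and in the other it is at most $5a$. For large $N$ we have $a\le2\ln N$, so $k\le e^U\le N^{64s}$. The instance has polynomial size, which proves NP-hardness. Moreover $k^{1/(128s)}\le\sqrt N$, so the stated running time would be $2^{O(\sqrt N\log N)}$. ∎

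Theorem 4 explains why part (a) needs more than $\mathrm P\ne\mathrm{NP}$. Any ratio that is a fixed fraction of $\rho_k$ is attainable, for large $k$, in quasi-polynomial time. Such a ratio is therefore not NP-hard unless all of NP can be solved in quasi-polynomial time.

**Value of Information** EPU and EVOI have the same maximizers, but a ratio for EVOI is more demanding. With noiseless responses it is still available. Greedy selection starts from the best single option, and each later step closes at least a $1/k$ fraction of the remaining gap to the optimum. Its EVOI is therefore at least a fraction $1-(1-1/k)^{k-1}\ge1/2$ of the maximum. With logistic responses, no ratio at all is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Theorem 6** *It is NP-hard to decide whether $EVOI^*>0$.*

**Proof**: We reduce from deciding whether a graph with $m\ge1$ edges and adjacency matrix $A$ has a clique of size $q\ge3$. Put

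$$k=16q^2+1,\qquad\beta=1-\frac1q-\frac1{2q^2},\qquad\delta=\frac{c_0}{mq^2},$$

where $c_0$ is a small absolute constant.

A user is described by a function $b$ on the vertices and a number $c$. For each edge $\{x,x'\}$ there are four users, with $b(x),b(x')\in\{\pm1\}$, $b=0$ elsewhere, and $c=b(x)b(x')$. One further user has $b=0$ and $c=-4\beta\delta^2$. All users are equally likely. Summing over users,

$$\sum_wc=-4\beta\delta^2,\qquad\sum_wc\,b(x)=0,\qquad\sum_wc\,b(x)b(x')=4A_{xx'}.\tag{5}$$

Each vertex $x$ is an option of utility $1+\ln(1+\delta b(x))$. There are two more options: $x^\circ$, of utility $1+\ln2$, and $y$, of utility $1+\ln2+\delta^3c$. Set $b(x^\circ)=b(y)=0$. The option $x^\circ$ dominates every vertex and has a higher mean than $y$. Hence $EVOI(S)>0$ exactly when $\sum_wc\,p_i>0$ for some position $i$.

Give a position base weight 1 if it holds a vertex and 2 otherwise. Let $\kappa_i$ be position $i$'s share of the total base weight. Let $\mu_x$ be the total share of vertex $x$, and put $\bar b=\sum_x\mu_xb(x)$. Then, with an absolute constant in the error term,

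$$\frac{p_i}{\kappa_i}=1+\delta\big(b(x_i)-\bar b\big)+\delta^2\big(\bar b^2-\bar b\,b(x_i)\big)+O(\delta^3).$$

Rounding the logarithms to within $\delta^3$ does not affect this expansion. By (5),

$$\frac1{\kappa_i}\sum_wc\,p_i=4\delta^2\big(\mu^\top A\mu-(A\mu)_{x_i}-\beta\big)+O(m\delta^3),\tag{6}$$

where $(A\mu)_{x_i}$ is read as 0 when $x_i\in\{x^\circ,y\}$.

The Motzkin–Straus theorem [12] states that the maximum of $\mu^\top A\mu$ over probability vectors is $1-1/\omega$, where $\omega$ is the clique number. If there is no $q$-clique, every slate therefore has $\mu^\top A\mu\le\beta-1/(2q^2)$. For small $c_0$, (6) is then negative at every position.

If there is a $q$-clique, take $16q$ copies of each of its vertices and one copy of $x^\circ$. Then

$$\mu^\top A\mu=\Big(1-\frac1q\Big)\Big(\frac{16q^2}{16q^2+2}\Big)^2\ge\beta+\frac1{4q^2},$$

so (6) is positive at the position of $x^\circ$. ∎

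## 6 Conclusions

Logistic noise keeps the optimal values of recommendation and elicitation within a factor of two, but it makes both problems harder to solve. The table gives the best polynomial-time ratios for large $k$, assuming ETH.

| Objective | Noiseless responses | Logistic responses |
|---|---|---|
| EUS | $e/(e-1)$ | $(1+o(1))\ln k/\ln\ln k$ |
| EPU | $e/(e-1)$ | $(1+o(1))\ln k/\ln\ln k$ |
| EVOI | at most 2 | no finite ratio |

The lower bounds are asymptotic and worst-case. For the slate sizes used in practice, the most useful result is Theorem 2: greedy selection on the Lambert mean costs no more than the usual greedy algorithm, and its guarantee holds at every noise level. We have not evaluated it experimentally.

Our hard instances use high-dimensional beliefs with many modes. It remains open whether a constant ratio is achievable when the number of attributes is fixed, or when the belief is log-concave.

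## Footnotes

¹ The EUS guarantees also hold when repeats are forbidden, measured against the best slate without repeats. Theorem 2 needs no change. In Theorems 3 and 4, add the constraints $\mu_x\le1/k$ and include each option independently with probability $k\mu_x$. The same moment bounds hold. The pairwise lower bounds have nonpositive cross terms, so pipage rounding [1] produces exactly $k$ options without loss. Lemma 5 covers both conventions.

² We treat $\exp$, $\ln$ and $\mathcal W$ as exact operations. Finite precision changes the guarantees by a factor arbitrarily close to 1.
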